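# Variational Inference with Mixtures of Isotropic Gaussians Targets a Cold Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) with Gaussian mixtures is meant to recover the shape of a multimodal posterior, including the probabilities of its modes. We show that in high dimension the best mixture of $N$ isotropic Gaussians recovers a different distribution. Let the target be the product of a fixed density $\pi_0$ and an anisotropic Gaussian in $d$ nuisance coordinates, and let $N\to\infty$ below an explicit exponential threshold. Every asymptotic minimizer of the reverse Kullback-Leibler (KL) divergence then has a first marginal converging to the KL projection of the cold posterior $\pi_0^{1/a}$ onto Gaussian location mixtures. The temperature $a<1$ is given by a water-filling formula, and equals the limiting overlap between the fitted components. Well-separated modes of probabilities $\omega_l$ receive masses proportional to $\omega_l^{1/a}$, whether the mixture weights are uniform or learned. Heating the target cancels the tempering. We also determine the optimal KL error for every Gaussian target up to $O(\sqrt{\log N})$, and identify its second-order term.

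## 1 Introduction

Variational inference approximates a posterior $\pi$ by solving
$$\min_{\nu\in\mathcal C}\ \mathrm{KL}(\nu|\pi) \tag{1}$$
over a tractable family $\mathcal C$. Gaussian mixtures are a natural choice for multimodal targets [Gershman et al., 2012, Lambert et al., 2022]. To keep the cost linear in the dimension, Petit-Talamon, Lambert and Korba [2025] use $N$ equally weighted components with covariances $\epsilon^jI$. They prove an approximation bound of order $\log(N)/N$, with a target-dependent constant, for targets that are mixtures of such components. They leave open how the error compares with that of full covariances.

There are two parts to this question: how much KL divergence is lost, and whether the loss changes the inference. One might hope that it does not. Suppose that the parameters of interest are independent of the others, and that isotropic mixtures approximate their law arbitrarily well. A poor fit of the remaining coordinates would then seem to add only a constant to (1).

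This is false, because all coordinates share one budget of components. A region that receives more components fits the nuisance coordinates better, so it is rewarded with more mass. We identify the exact outcome of this feedback.

Our contributions are the following.

- We compute the optimal error of $N$ isotropic components for any Gaussian target (Theorem 3.1).
- Our main result (Theorem 4.2) shows that the optimal mixture performs VI on the parameters of interest at an explicit temperature $a<1$. This holds at the global optimum, and persists for exponentially many components.
- We deduce a power law for mode probabilities and a correction for it. We also show that a bias in the same direction affects other component families, including full-covariance Gaussians (Proposition 4.5).

Section 2 introduces the temperature. Sections 3 and 4 state the results, Section 5 discusses related work, and Section 6 gives an example. All proofs are in the Appendix.

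**Notation.** We identify distributions with their densities. We write $k_\epsilon$ for the density of $\mathcal N(0,\epsilon I)$, $\star$ for convolution, and $\varphi,\Phi$ for the standard normal density and distribution function. Discrete entropy, differential entropy and mutual information are denoted $H$, $h$ and $\mathrm I$. We set $x_\pm=\max(\pm x,0)$ and $x\wedge y=\min(x,y)$.

## 2 Preliminaries

### 2.1 Mixtures of Isotropic Gaussians

Let $\mathcal C^N$ be the set of mixtures $\nu=\sum_{j=1}^Nw^j\mathcal N(m^j,\epsilon^jI)$. Every statement about $\mathcal C^N$ holds under either of two conventions: the weights are fixed to $1/N$, or they range over the simplex.

We represent a sample as $X=m^J+\sqrt{\epsilon^J}G$, where $J\sim w$ and $G$ is an independent standard Gaussian. The responsibility of the sampled component and the *overlap* of the mixture are
$$\hat r=\frac{w^J\mathcal N(X;m^J,\epsilon^JI)}{\nu(X)},\qquad \mathrm{Ov}(\nu)=1-\mathbb E\hat r .$$
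The overlap is the probability that a label redrawn from its conditional law given $X$ differs from $J$. It is constrained at every local minimizer, for any smooth target.

**Proposition 2.1.** *Let $\pi\propto e^{-U}$, where $U\in C^2$ has bounded Hessian. If $\nu\in\mathcal C^N$ locally minimizes (1) with respect to the $i$-th coordinates of its means, then*
$$\mathbb E\big[(1-\hat r)G_i^2\big]\le \mathbb E\big[X_i\,\partial_iU(X)\big].$$

The proof is in Appendix B.1. The right-hand side would equal $a$ if $X$ had density proportional to $\pi^{1/a}$. This is the link between overlap and temperature.

### 2.2 Water level and temperature

Let $\Sigma$ have eigenvalues $\lambda_1,\dots,\lambda_d>0$, and let $N\ge2$. Define $t_N$ as the unique solution of
$$\frac12\sum_{i=1}^d\Big(\log\frac{\lambda_i}{t_N}\Big)_+=\log N. \tag{2}$$
This is the reverse water-filling level of $\mathcal N(0,\Sigma)$ at rate $\log N$ [Cover and Thomas, 2006]. Set
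$$\epsilon_N=\Big(\frac1d\sum_{i=1}^d\frac1{\lambda_i\wedge t_N}\Big)^{-1},\qquad \boxed{a_N=\frac{\epsilon_N}{t_N}\in(0,1].} \tag{3}$$
We call $a_N$ the *temperature*. It is smaller than $1$ exactly when $N<N_c:=\prod_i(\lambda_i/\lambda_{\min})^{1/2}$.

**Assumption 2.2.** $N\to\infty$, and $\Sigma$ and $d$ depend on $N$. The eigenvalues stay in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $(a_N,\epsilon_N)\to(a,\epsilon)$ with $a<1$.

Under this assumption $a\ge\lambda_-/\lambda_+$ and $\epsilon\ge\lambda_-$. We write $t=\epsilon/a$.

The assumption allows $N$ to grow arbitrarily slowly, polynomially, or exponentially with $d$. For instance, suppose that $\log N=o(d)$, that the spectral distribution has a non-degenerate limit, and that $\lambda_{\max}$ tends to the upper edge of this limit. Then $a$ is the harmonic mean of the limit divided by its upper edge.

## 3 Approximation Error for Gaussian Targets

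One full-covariance component represents $\gamma=\mathcal N(0,\Sigma)$ exactly. The optimal value of (1) over $\mathcal C^N$ is therefore the whole cost of isotropy. Define
$$D_N=\frac12\sum_{i=1}^d\log\frac{\lambda_i\wedge t_N}{\epsilon_N},\qquad v_N=\frac12\sum_{i=1}^d\Big(1-\frac{t_N^2}{\lambda_i^2}\Big)_+ .$$

**Theorem 3.1.** *(i) For every $d$, every $\Sigma\succ0$ and every $N\ge2$,*
$$D_N-\frac1e\ \le\ \inf_{\mu\in\mathcal C^N}\mathrm{KL}(\mu|\gamma)\ \le\ D_N+\sqrt{\frac{\log N}2}+\log2 .$$
*(ii) Under Assumption 2.2, $v_N\asymp\log N$ and*
$$\inf_{\mu\in\mathcal C^N}\mathrm{KL}(\mu|\gamma)=D_N+\sqrt{v_N}\,\varphi(\Phi^{-1}(a))+o(\sqrt{\log N}).$$
*Both upper bounds are achieved with uniform weights and common variance $\epsilon_N$.*

The proof is in Appendix A. It rests on an exact decomposition of the objective.

The quantity $2D_N/d$ is the logarithm of the ratio of the geometric and harmonic means of the clipped spectrum $(\lambda_i\wedge t_N)$. Hoeffding's lemma gives $D_N\le\frac d{16}\log^2(\lambda_{\max}/\lambda_{\min})$. The loss is thus modest for moderate dimension and anisotropy, consistent with the experiments of Petit-Talamon et al. [2025]. However, differentiating (2)–(3) gives $\mathrm dD_N/\mathrm d\log N=-(1-a_N)$. Removing a fixed fraction of a loss of order $d$ requires exponentially many components.

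## 4 The Cold Posterior Limit

### 4.1 Main result

We now consider the target
$$\pi_N(y,z)=\pi_0(y)\,\mathcal N(z;0,\Sigma),\qquad (y,z)\in\mathbb R^k\times\mathbb R^d,$$
where $y$ is the parameter of interest.

**Assumption 4.1.** $\pi_0=e^{-V}$ is a fixed probability density on $\mathbb R^k$. The potential $V\in C^2$ satisfies $\|\nabla^2V\|_{\rm op}\le L$ and $V(y)\ge c\|y\|^2-C$ for some $L,c,C>0$.

No convexity is required. Let $\pi_0^{[a]}\propto\pi_0^{1/a}$ be the cold posterior at temperature $a$, and define
$$\mathcal M_\epsilon=\{k_\epsilon\star p:\ p\in\mathcal P(\mathbb R^k)\},\qquad \nu^\star=\operatorname*{argmin}_{\nu\in\mathcal M_\epsilon}\mathrm{KL}(\nu|\pi_0^{[a]}).$$
Lemma B.1 shows that $\nu^\star$ exists, is unique, and satisfies $\mathrm{KL}(\nu^\star|\pi_0^{[a]})\le kLt/2$. So $\nu^\star$ is close to the cold posterior when $\pi_0$ varies slowly on the scale $\sqrt t$. It equals the cold posterior whenever the latter belongs to $\mathcal M_\epsilon$.

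**Theorem 4.2.** *Suppose that Assumptions 2.2 and 4.1 hold. Let $\nu_N\in\mathcal C^N$ be mixtures on $\mathbb R^{k+d}$ such that, for some fixed $\delta\ge0$,*
$$\mathrm{KL}(\nu_N|\pi_N)\le\inf_{\nu\in\mathcal C^N}\mathrm{KL}(\nu|\pi_N)+\delta+o(1).$$
*Denote by $\nu_N^y$ their marginals on $\mathbb R^k$.*

1. *We have $\limsup\mathrm{KL}(\nu_N^y|\pi_0^{[a]})\le\mathrm{KL}(\nu^\star|\pi_0^{[a]})+\delta/a$.*
2. *If $\delta=0$, then $\nu_N^y\to\nu^\star$ in total variation.*
3. *If each $\nu_N$ is a local minimizer with respect to its means, then $\mathrm{Ov}(\nu_N)\to a$.*

For comparison, the infimum in (1) tends to zero if the nuisance coordinates are removed or if full covariances are allowed (Remark B.2). In both cases the limiting marginal is $\pi_0$.

The proof is in Appendix B.3. Its idea is as follows. For a sample $(Y,Z)$ with label $J$, the objective rewards diversity in the $y$-coordinates only through $\mathrm I(J;Y|Z)$. We show that at the optimum, $Z$ determines the label with probability tending to $1-a$. Otherwise it leaves the label spread over a diverging number of components. These probabilities are asymptotically the same for almost all components. The reward is therefore $a\,\mathrm I(J;Y)$ instead of $\mathrm I(J;Y)$, which multiplies the entropy of $\nu_N^y$ by $a$.

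### 4.2 Mode probabilities and a correction

**Corollary 4.3.** *Let $\pi_0=\sum_{l=1}^K\omega_l\,\mathcal N(\Delta u_l,\Gamma)$, with distinct $u_l\in\mathbb R^k$ and $\Gamma\succeq tI$. As $\Delta\to\infty$, the limit in Theorem 4.2 satisfies*
$$\mathrm{TV}\Big(\nu^\star,\ \sum_{l=1}^K\frac{\omega_l^{1/a}}{\sum_{l'}\omega_{l'}^{1/a}}\,\mathcal N(\Delta u_l,a\Gamma)\Big)\to0 .$$

Here all modes have the same shape, and $\pi_0$ itself belongs to $\mathcal M_\epsilon$. The components are narrow enough to give the correct marginal, but the objective prefers a different one.

**Corollary 4.4.** *Under Assumptions 2.2 and 4.1, let $\nu_N$ minimize (1) over $\mathcal C^N$, up to $o(1)$, for the heated target proportional to $\pi_N^{\,a}$. Then $\nu_N^y$ converges in total variation to $\operatorname{argmin}_{\nu\in\mathcal M_t}\mathrm{KL}(\nu|\pi_0)$. If $\pi_0\in\mathcal M_t$, as in Corollary 4.3, the limit is exactly $\pi_0$.*

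By Theorem 4.2(3), the required exponent is the limiting overlap of an unheated fit. The overlap can be estimated by sampling that fit, without knowing $\Sigma$.

### 4.3 Other component families

The exact law above uses isotropy, but the direction of the bias does not. Let $\gamma$ be any distribution and $\mathcal Q$ any family of components. Let $\mathcal E(n)$ be the infimum of $\mathrm{KL}(\cdot|\gamma)$ over mixtures of $n$ members of $\mathcal Q$ with free weights. Assume $\mathcal E(1)<\infty$, and set $\mathcal E(0)=\infty$.

We model two perfectly separated modes by two disjoint copies of $\gamma$, with probabilities $\omega_1>\omega_2>0$. Each component lies in one copy. If copy $l$ receives mass $u_l$ and $n_l$ components, the best objective value is
$$\mathrm{KL}(u|\omega)+u_1\mathcal E(n_1)+u_2\mathcal E(n_2),$$
with $0\cdot\infty=0$. For any minimizer subject to $n_1+n_2=N$, define the log-odds bias $\eta(N)=\log(u_1/u_2)-\log(\omega_1/\omega_2)$.

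**Proposition 4.5.** *We have $\eta(N)\in[0,\infty]$ for all $N\ge1$. For integers $1/\omega_2\le N_0<N_1$,*
$$\int_{N_0}^{N_1}\eta(\lfloor x\rfloor)\,\frac{dx}x\ \ge\ \big(\log2-H(\omega)\big)\big(\mathcal E(N_0)-\mathcal E(N_1)\big)-C_\omega ,$$
*where $C_\omega$ depends only on $\omega$.*

For example, let $\mathcal Q$ contain all Gaussians, and let $\gamma=\gamma_0^{\otimes d}$ for a non-Gaussian $\gamma_0$ on $\mathbb R$ satisfying Assumption 4.1. Let $\mathcal E_0>0$ be the error of the best single Gaussian for $\gamma_0$, and let $M$ components achieve $\mathcal E_0/2$. Tensorization and the grouping bound (14) give $\mathcal E(d)\ge d\mathcal E_0-\log d$ and $\mathcal E(M^d)\le d\mathcal E_0/2$. The logarithmic average of the bias over $d\le N\le M^d$ thus stays bounded away from zero as $d\to\infty$, even with full covariances.

The proofs for Sections 4.2 and 4.3 are in Appendix C.

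## 5 Related Work

Huix et al. [2024], adapting Li and Barron [1999], proved the bound $C_\pi^2(\log N+1)/N$ for a fixed variance. Petit-Talamon et al. [2025] extended it to varying variances. For a Gaussian target written as a location mixture with variance $\lambda_{\min}$, the constant is $C_\pi^2=N_c^2$. Theorem 3.1 covers the range $N<N_c$, where this bound is uninformative. Margossian and Saul [2023] analyze variance shrinkage for a single factorized Gaussian.

Jaakkola and Jordan [1998] decomposed the mixture objective into an average KL divergence minus a mutual information, showing that mixing gains at most $\log N$. Lange et al. [2021] deliberately reweight these two terms to interpolate between VI and sampling. Our limiting functional has the form of theirs. Theorem 4.2 shows that the unmodified objective produces this reweighting by itself, and determines the coefficient.

Soletskyi et al. [2024] and Fogliani et al. [2026] study mode collapse along gradient flows and its mitigation by annealing. Sheng et al. [2025] prove collapse of global minimizers over product measures. Ba et al. [2022] study variance collapse of Stein variational gradient descent in high dimension. The effect found here concerns global minimizers with a diverging number of components. In Corollary 4.3 all modes are retained, but with the wrong probabilities.

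Several of our tools come from information theory. The upper bounds in Theorem 3.1 use soft covering [Wyner, 1975, Han and Verdú, 1993], in the Jensen form of Hayashi [2006]. Normal approximation of an information density and conditioning on a shell are standard in second-order coding theory [Polyanskiy et al., 2010, Watanabe and Hayashi, 2014], and $v_N$ is the dispersion of parallel Gaussian channels. The relation between overlap and temperature has an analogue in the random energy model [Derrida, 1981]. We take the term "cold posterior" from Wenzel et al. [2020].

## 6 Example

Let half of the eigenvalues of $\Sigma$ equal $1$ and the other half equal $3$. For $N<3^{d/4}$,
$$t_N=3N^{-4/d},\qquad a_N=\frac2{1+t_N},\qquad D_N=\frac d2\log\frac{1+t_N}{2\sqrt{t_N}} .$$
Whenever $N\to\infty$ and $\log N=o(d)$, the error is about $0.072$ per coordinate and $a=1/2$.

Take $\pi_0=\frac34\mathcal N(-\Delta,3)+\frac14\mathcal N(\Delta,3)$. The full target is a mixture of two Gaussians with a common covariance of condition number $3$. Four equally weighted full-covariance components represent it exactly. As $N\to\infty$ and then $\Delta\to\infty$, the optimal isotropic mixture reports the probabilities $(9/10,1/10)$ instead of $(3/4,1/4)$. Fitting the square root of the target restores the correct marginal.

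## 7 Conclusion

Isotropy has two costs in high dimension. The KL error follows a water-filling formula, and independent parameters of interest are inferred at an explicit temperature below one. Learning the weights removes neither cost, while heating the target cancels the tempering.

Theorem 4.2 concerns near-optimal mixtures and a Gaussian nuisance factor. It gives no convergence rate and does not assert that a given algorithm reaches the optimum. The exact law for non-Gaussian nuisance factors, and for gradient descent from a random initialization, remains open.

## A Proof of Theorem 3.1

Throughout the appendices, $R=\log N$. We use the Donsker–Varadhan inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu|\rho)+\log\mathbb E_\rho e^f$, and the weak lower semicontinuity of KL divergence and mutual information.

### A.1 An exact decomposition

In this appendix we rotate and rescale so that $\Sigma$ is diagonal and $\epsilon_N=1$. Then $t_N=1/a_N$. We denote the rescaled variances $\epsilon^j/\epsilon_N$ by $\tau^j$. Define
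$$c_i=\max(1,a_N\lambda_i),\quad \alpha_i=1-\frac1{c_i},\quad \beta_i=\frac1{\lambda_i}-\frac{a_N}{c_i},\quad A=\sum_i\alpha_i,\quad \rho=\mathcal N(0,\operatorname{diag}c).$$
The definitions give
$$\tfrac12\sum_i\log c_i=R,\qquad \sum_i\frac{c_i}{\lambda_i}=d,\qquad D_N=\tfrac12\sum_i\log\frac{\lambda_i}{c_i},\qquad v_N=A-\tfrac12\sum_i\alpha_i^2 .$$
We have $\beta_i\ge0$, with $\beta_i=0$ when $c_i>1$. Hence $\sum_i\beta_i=\sum_i\beta_ic_i=(1-a_N)d$.

Since $(\log c_i)/c_i\le\alpha_i\le\log c_i$, we always have $A\le2R$. Under Assumption 2.2, eventually $c_i\le\kappa:=\lambda_+/\lambda_-$, so that
$$A\asymp v_N\asymp R,\qquad d\ge2R/\log\kappa. \tag{4}$$

Let $\mu=\sum_jw^jq^j$ with $q^j=\mathcal N(m^j,\tau^jI)$, and let $Z=m^J+\sqrt{\tau^J}G$. Put
$$\ell=\log\frac{w^Jq^J(Z)}{\rho(Z)},\qquad \xi=\log\frac{\mu(Z)}{\rho(Z)},\qquad \psi_a(x)=ax_++(1-a)x_-,$$
$$\Lambda(m,\tau)=\frac12\sum_i\beta_im_i^2+(1-a_N)\frac d2(\tau-1-\log\tau)\ \ge0 .$$

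**Lemma A.1.** *For every $\mu\in\mathcal C^N$,*
$$\mathrm{KL}(\mu|\gamma)-D_N=\mathbb E\Lambda(m^J,\tau^J)+(1-a_N)(R-H(w))+\mathbb E\psi_{a_N}(\ell)+\mathbb E[\xi_+-\ell_+]-\mathbb E\xi_- . \tag{5}$$
*The first four terms on the right are nonnegative, and $\mathbb E\xi_-\le1/e$.*

*Proof.* For $q=\mathcal N(m,\tau I)$,
$$\begin{aligned}\mathbb E_q\big[a_N\log\rho+(1-a_N)\log q-\log\gamma\big]&=\tfrac12\sum_i\big[\log\lambda_i-a_N\log c_i+\beta_i(m_i^2+\tau)-(1-a_N)(1+\log\tau)\big]\\&=D_N+(1-a_N)R+\Lambda(m,\tau).\end{aligned}$$
Average over $J$ and use $\mathbb E\log(q^J/\rho)(Z)=\mathbb E\ell+H(w)$. This gives
$$\mathbb E\log\frac\rho\gamma(Z)=D_N+\mathbb E\Lambda+(1-a_N)\big(R-H(w)-\mathbb E\ell\big).$$
Adding $\mathbb E\xi$ and using $\ell_+-(1-a_N)\ell=\psi_{a_N}(\ell)$ proves (5). Finally, $\xi\ge\ell$, and $\mathbb E\xi_-=\int\mu\,(\log(\rho/\mu))_+\le\int\rho/e$. ∎

This proves the lower bound in (i).

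Given $J=j$, dropping the index $j$, we have
$$\ell=\bar\ell+\sum_i\Big[\frac12\Big(\frac\tau{c_i}-1\Big)(G_i^2-1)+\sqrt\tau\,\frac{m_i}{c_i}G_i\Big].$$
The conditional mean and variance are
$$\bar\ell=\log(Nw)+\frac d2(\tau-1-\log\tau)+\frac12\Big(\sum_i\frac{m_i^2}{c_i}-\tau A\Big),\qquad \sigma^2=\frac12\sum_i\Big(\frac\tau{c_i}-1\Big)^2+\tau\sum_i\frac{m_i^2}{c_i^2}. \tag{6}$$

### A.2 Normal approximation

For a standard normal variable $G_0$, let $g(x)=\mathbb E\psi_a(x+G_0)=ax+\varphi(x)-x\Phi(-x)$. Since $g'(x)=a-\Phi(-x)$, this function is strictly convex. Its minimizer and minimum are
$$x_\star=-\Phi^{-1}(a),\qquad g_\star=\varphi(\Phi^{-1}(a)).$$

**Lemma A.2.** *Under Assumption 2.2, consider any sequence of components with $\tau\le2$ and $\sigma^2/v_N\to1$. Conditionally on the component, $(\ell-\bar\ell)/\sqrt{v_N}$ converges in law to $G_0$, and*
$$\mathbb E[\psi_a(\ell)\,|\,J=j]/\sqrt{v_N}=g(\bar\ell/\sqrt{v_N})+o(1).$$

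*Proof.* Write $\ell-\bar\ell=\sum_i[u_i(G_i^2-1)+s_iG_i]$, where $|u_i|\le1/2$. For small $\theta$, its log-Laplace transform is
$$\sum_i\Big[-\theta u_i-\tfrac12\log(1-2\theta u_i)+\frac{\theta^2s_i^2}{2(1-2\theta u_i)}\Big]=\frac{\theta^2\sigma^2}2\big(1+O(|\theta|)\big).$$
Taking $\theta$ of order $v_N^{-1/2}$ gives convergence in law. The second moments are bounded, so convergence also holds in Wasserstein-1 distance. The last claim follows because $\psi_a$ is 1-Lipschitz and positively homogeneous. ∎

### A.3 Upper bounds

Take $w^j=1/N$ and $\tau^j=1$. Draw the means independently from a law $p$ supported on the coordinates with $c_i>1$. The first two terms of (5) then vanish.

Let $\mu_p=k_1\star p$. Apply Jensen's inequality over the means other than $m^J$. With expectations now including the random means,
$$\mathbb E[\xi-\ell_+]\le\mathbb E\Big[\log\Big(e^\ell+\frac{\mu_p}\rho(Z)\Big)-\ell_+\Big]\le\mathbb E\log\Big(1+\frac{\mu_p}\rho(Z)\Big)\le\log\Big(1+\int\frac{\mu_p^2}\rho\Big).$$
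Some realization therefore satisfies
$$\mathrm{KL}(\mu|\gamma)\le D_N+\mathbb E\psi_{a_N}(\ell)+\log\Big(1+\int\mu_p^2/\rho\Big). \tag{7}$$

**Part (i).** Choose $p=p_0:=\mathcal N(0,\operatorname{diag}(c_i-1))$, so that $\mu_p=\rho$. Then $\ell=\frac12\sum_i(Z_i^2/c_i-G_i^2)$ has mean $0$ and variance $A$. Hence $\mathbb E\psi_{a_N}(\ell)=\frac12\mathbb E|\ell|\le\sqrt{R/2}$, which proves (i).

**Part (ii).** Under $p_0$, the statistics $S_1=\sum_im_i^2/c_i$ and $S_2=\sum_im_i^2/c_i^2$ have means $A$ and $A-\sum_i\alpha_i^2$, and variances at most $4R$. By Chebyshev's inequality, both lie within $4\sqrt R$ of their means with probability at least $1/2$. By the pigeonhole principle, there is $M=A+O(\sqrt R)$ such that
$$\mathcal B=\Big\{S_1\in[M,M+1],\ \big|S_2-A+\textstyle\sum_i\alpha_i^2\big|\le4\sqrt R\Big\}$$
satisfies $1/p_0(\mathcal B)=O(\sqrt R)$.

Let $p$ be the law of $sm$, where $m\sim p_0(\cdot|\mathcal B)$ and
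$$s^2=(A+2x_\star\sqrt{v_N})/M=1+O(R^{-1/2}).$$
By (6), uniformly on the support of $p$, we have $\bar\ell=x_\star\sqrt{v_N}+O(1)$ and $\sigma^2=v_N+O(\sqrt R)$. Lemma A.2 and $a_N\to a$ give $\mathbb E\psi_{a_N}(\ell)=g_\star\sqrt{v_N}+o(\sqrt R)$.

Moreover $\mu_p\le\rho_s/p_0(\mathcal B)$, where $\rho_s$ is the centered Gaussian with variances $c_i(1+(s^2-1)\alpha_i)$. Since
$$\int\rho_s^2/\rho=\prod_i\big(1-(s^2-1)^2\alpha_i^2\big)^{-1/2}=O(1),$$
the last term of (7) is $O(\log R)$. This proves the upper bound in (ii).

### A.4 Lower bound and structure of near-minimizers

Define
$$T=\sum_i\alpha_i(Z_i^2/c_i-1),\qquad r=w^Jq^J(Z)/\mu(Z),\qquad \mathcal L=\{\ell\le-R^{1/4}\}.$$

**Lemma A.3.** *Under Assumption 2.2, let $\mu\in\mathcal C^N$ be a sequence with $\mathrm{KL}(\mu|\gamma)\le D_N+g_\star\sqrt{v_N}+o(\sqrt R)$. Then:*

*(a) $\mathbb E[\tau^J-1-\log\tau^J]\to0$ and $\mathbb E|T|=o(R)$;*

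*(b) $\mathrm{KL}(\mu|\gamma)\ge D_N+g_\star\sqrt{v_N}-o(\sqrt R)$;*

*(c) $\mathbb P(\mathcal L|J)\to a$ and $r\mathbf 1_{\mathcal L}\to0$ in probability.*

*Proof.* Each nonnegative term in (5) is $O(\sqrt R)$. Since $a\in(0,1)$, the quantities
$$d\,\mathbb E[\tau^J-1-\log\tau^J],\qquad \mathbb E|\log(Nw^J)|,\qquad \mathbb E|\ell|,\qquad \mathrm{KL}(\mu|\rho)=\mathbb E\xi \tag{8}$$
are all $O(\sqrt R)$. For the second we used $\mathbb E|\log(Nw^J)|\le R-H(w)+2/e$. Together with (4), this proves the first claim of (a). It also gives $\tau^J\to1$ in probability and $d(\tau^J-1)^2=O_{\mathbb P}(\sqrt R)$.

For $0<\theta\le1/4$ we have $\mathbb E_\rho e^{\theta|T|}\le2e^{2\theta^2A}$. The Donsker–Varadhan inequality with $\theta=R^{-1/4}$ gives $\mathbb E|T|=O(R^{3/4})$, completing (a).

We next identify the conditional variance of $\ell$. Below, $m,\tau,\bar\ell,\sigma$ refer to component $J$. By (6) and (8), $\sum_im_i^2/c_i=A+o_{\mathbb P}(R)$. Also,
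$$\mathbb E[T|J]=\sum_i\alpha_i\frac{m_i^2}{c_i}-\sum_i\alpha_i^2+(\tau-1)\sum_i\frac{\alpha_i}{c_i},$$
so that $\sum_i\alpha_im_i^2/c_i=\sum_i\alpha_i^2+o_{\mathbb P}(R)$. Subtracting these two estimates yields
$$\sum_im_i^2/c_i^2=A-\sum_i\alpha_i^2+o_{\mathbb P}(R).$$
The vector $(\tau/c_i-1)_i$ lies within Euclidean distance $\sqrt d\,|\tau-1|=O_{\mathbb P}(R^{1/4})$ of $(-\alpha_i)_i$. Hence (6) gives $\sigma^2/v_N\to1$ in probability.

Set $\Theta=\mathbb E[\psi_a(\ell)|J]/\sqrt{v_N}\ge0$. By Lemma A.2,
$$\Theta=g(\bar\ell/\sqrt{v_N})+o_{\mathbb P}(1).$$
Thus $(\Theta-g_\star)_-$ is bounded and tends to zero in probability, so $\liminf\mathbb E\Theta\ge g_\star$. By (8), replacing $\psi_{a_N}$ by $\psi_a$ in (5) costs $o(\sqrt R)$. This proves (b).

The hypothesis and (5) also give $\limsup\mathbb E\Theta\le g_\star$. Therefore $\Theta\to g_\star$ in $L^1$, and strict convexity of $g$ forces $\bar\ell/\sqrt{v_N}\to x_\star$ in probability. Lemma A.2 now yields $\mathbb P(\mathcal L|J)\to\Phi(-x_\star)=a$. Finally, on $\mathcal L$ we have $r=e^{\ell-\xi}\le\exp(-R^{1/4}+\xi_-)$, and $\mathbb E\xi_-\le1/e$. This proves (c). ∎

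By Appendix A.3, the lemma applies to any mixtures within $1$ of the infimum. Part (b) completes the proof of Theorem 3.1.

## B Proof of Theorem 4.2

### B.1 Proof of Proposition 2.1

Discard components of zero weight. Put $F=\mathrm{KL}(\nu|\pi)$ and $f=\log(\nu/\pi)$, and let $\mathbb E_j$ denote expectation given $J=j$. The function $f$ and its gradient grow at most polynomially, locally uniformly in the means, and responsibilities are bounded by one. We may therefore differentiate under the integral and integrate by parts:
$$\frac{\partial F}{\partial m_i^j}=w^j\,\mathbb E_j[\partial_if(X)],$$
$$\epsilon^j\frac{\partial^2F}{(\partial m_i^j)^2}=w^j\,\mathbb E_j\big[(G_i^2-1)f(X)+\hat rG_i^2\big]=w^j\,\mathbb E_j\big[(X_i-m_i^j)\partial_if(X)+\hat rG_i^2\big].$$
The first expression vanishes, so $m_i^j$ can be dropped from the second, which is nonnegative. Summing over $j$ and using $\int x_i\partial_i\nu=-1$ gives
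$$0\le-1+\mathbb E[X_i\partial_iU(X)]+\mathbb E[\hat rG_i^2].$$
This is the claim, since $\mathbb EG_i^2=1$. ∎

### B.2 The limiting problem

For $B\sim p$, write $\mathrm I(p)=\mathrm I(B;B+\sqrt\epsilon G)=h(k_\epsilon\star p)-h(k_\epsilon)$.

**Lemma B.1.** *Suppose that Assumption 4.1 holds. Fix $a\in(0,1]$ and $\epsilon>0$, and put $\mathcal F=\mathrm{KL}(\cdot|\pi_0^{[a]})$.*

*(a) $\mathcal F$ has a unique minimizer $\nu^\star$ on $\mathcal M_\epsilon$, and $\mathcal F(\nu^\star)\le kL\epsilon/(2a)$.*

*(b) If $p_n\to p$ in Wasserstein-2 distance, then $\limsup\mathcal F(k_\epsilon\star p_n)\le\mathcal F(k_\epsilon\star p)$. In particular, the infimum over finitely supported $p$ equals $\mathcal F(\nu^\star)$.*

*Proof.* Convolving $\pi_0^{[a]}$ with $k_\epsilon$ does not decrease its entropy, and increases the mean of $V$ by at most $kL\epsilon/2$. This gives the bound in (a).

By Donsker–Varadhan, second moments are bounded on sublevel sets of $\mathcal F$. The mixing measures of a minimizing sequence therefore have a weakly convergent subsequence. Their convolutions converge pointwise, hence in total variation by Scheffé's lemma. Lower semicontinuity gives a minimizer, which has a finite second moment. Strict convexity gives uniqueness.

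For (b), the means of $V$ converge because $V$ is continuous with at most quadratic growth. Moreover, $\liminf\mathrm I(p_n)\ge\mathrm I(p)$. ∎

**Remark B.2.** Take $a=1$, and let $p_N\to\pi_0$ in Wasserstein-2 distance, with $p_N$ uniform on $N$ points. The proof shows that $\limsup\mathrm{KL}(k_s\star p_N|\pi_0)\le kLs/2$ for every $s>0$. Tensorizing each component with $\mathcal N(0,\Sigma)$ gives the same bound for full-covariance mixtures and the target $\pi_N$.

### B.3 Proof of the theorem

We return to the original scale, keep $\Sigma$ diagonal, and discard components of zero weight. Write
$$\nu_N=\sum_jw^jf^j\otimes q^j,\qquad f^j=\mathcal N(b^j,\epsilon^jI_k),\qquad q^j=\mathcal N(m^j,\epsilon^jI_d).$$
The objective is continuous in $(m^j)_j$. It is also coercive in these variables, since it is at least $\sum_jw^j\mathrm{KL}(f^j\otimes q^j|\pi_N)-H(w)$. Minimizing over them leaves $\nu_N^y$ unchanged and does not increase the objective. We may thus assume that $\nu_N$ is a local minimizer with respect to $(m^j)_j$. Under the hypothesis of part 3, no modification is needed.

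Let $(J,Y,Z)$ be a labeled sample, and let $\mu$ be the law of $Z$. Note that $Y$ and $Z$ are independent given $J$. Define
$$r^j(z)=\frac{w^jq^j(z)}{\mu(z)},\qquad r=r^J(Z),\qquad \nu(y|z)=\sum_jr^j(z)f^j(y),$$
$$\iota=\log\frac{f^J(Y)}{\nu(Y|Z)},\qquad \iota_0=\log\frac{f^J(Y)}{\nu_N^y(Y)} .$$
Then $\mathbb E\iota=\mathrm I(J;Y|Z)$, $\mathbb E\iota_0=\mathrm I(J;Y)$ and $\hat r=re^\iota$. Also,
$$\mathbb E[\iota_0-\iota\,|\,Z]=\mathrm{KL}\big(\nu(\cdot|Z)\,\big|\,\nu_N^y\big)\ge0. \tag{9}$$
With $K(b,s)=\mathrm{KL}(\mathcal N(b,sI_k)|\pi_0)$, the chain rule gives
$$\mathrm{KL}(\nu_N|\pi_N)=\mathrm{KL}(\mu|\gamma)+\mathbb EK(b^J,\epsilon^J)-\mathbb E\iota. \tag{10}$$

**Step 1: a priori bounds.** Extend the mixture built for part (ii) in Appendix A.3 by setting all $b^j=0$. This adds $K(0,\epsilon_N)=O(1)$ to its error. By near-optimality of $\nu_N$ and data processing, Lemma A.3 applies to $\mu$.

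For every $\zeta>0$ there is $C_\zeta$ such that $|\tau-1|+|\log\tau|\le\zeta+C_\zeta(\tau-1-\log\tau)$. Lemma A.3(a) therefore gives
$$\mathbb E|\epsilon^J-\epsilon|+\mathbb E|\log(\epsilon^J/\epsilon)|\to0. \tag{11}$$

Fix a finitely supported law $p$ on $\mathbb R^k$. Build a competitor by replacing the $b^j$ with independent draws $\tilde b^j\sim p$, keeping all other parameters. Denote its sample by $(J,\tilde Y,Z)$. The competitor belongs to $\mathcal C^N$ and has the same marginal $\mu$. Moreover,
$$|K(b,s)-K(b,\epsilon)|\le\tfrac{kL}2|s-\epsilon|+\tfrac k2|\log(s/\epsilon)|.$$
Apply (10) to both mixtures, use near-optimality, and average over the draws. The large term $\mathrm{KL}(\mu|\gamma)$ cancels exactly, leaving
$$\mathbb EK(b^J,\epsilon^J)-\mathbb E\iota\le\int K(b,\epsilon)\,dp(b)-\mathbb E_{\tilde b}\,\mathrm I(J;\tilde Y|Z)+\delta+o(1). \tag{12}$$
By (9) and (12), $\mathrm{KL}(\nu_N^y|\pi_0)=\mathbb EK(b^J,\epsilon^J)-\mathbb E\iota_0$ is bounded. Donsker–Varadhan then gives $\mathbb E\|b^J\|^2\le\mathbb E\|Y\|^2=O(1)$.

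We claim that $\iota$ and $\iota_0$ are uniformly integrable. The negative part of $\iota$ is controlled by $\mathbb Ee^{-\iota}=1$. For the positive part, take the probability density $f_0\propto(1+\|y\|)^{-k-1}$. Then
$$\iota\le C+\tfrac k2|\log\epsilon^J|+(k+1)\log(1+\|Y\|)+\log\frac{f_0(Y)}{\nu(Y|Z)} .$$
The exponential of the last term has mean one. The other terms are uniformly integrable by (11) and the moment bound. The same argument applies to $\iota_0$.

**Step 2: the overlap converges to $a$.** Apply Proposition 2.1 to each coordinate $z_i$, multiply by $\alpha_i$, and sum. When $\alpha_i>0$ we have $\lambda_i=\epsilon_Nc_i/a_N$ in the original scale. Hence
$$\mathbb E\Big[(1-\hat r)\sum_i\alpha_iG_i^2\Big]\le a_N(A+\mathbb ET).$$
The left side is at least $A\,\mathbb E(1-\hat r)-\sqrt{2A}$. By (4) and Lemma A.3(a), $\limsup\mathbb E(1-\hat r)\le a$.

On the other hand, $\hat r=re^\iota$ and $\iota$ is tight. Lemma A.3(c) therefore gives $\mathbb E[(1-\hat r)\mathbf 1_{\mathcal L}]\to a$. It follows that
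$$\mathrm{Ov}(\nu_N)\to a,\qquad \mathbb E[(1-\hat r)\mathbf 1_{\mathcal L^c}]\to0 .$$
This proves part 3.

**Step 3: $Z$ either determines the label or leaves it diffuse.** We first transfer the last limit from $\hat r$ to $r$. Fix $M$, and call $j$ good if $\|b^j\|\le M$ and $\epsilon^j\in[\epsilon/2,2\epsilon]$. Let $\chi=\sum_{j\text{ not good}}r^j(Z)$. Step 1 gives
$$\mathbb E\chi=\mathbb P(J\text{ is not good})\le C/M^2+o(1),\qquad \mathbb P(\|Y\|>M)\le C/M^2 .$$
If $J$ is good and $\|Y\|\le M$, then $f^j(Y)\ge c_Mf^J(Y)$ for all good $j$, with $c_M>0$ independent of $N$. On this event,
$$\frac1{\hat r}-1=\frac{\sum_{j\ne J}r^j(Z)f^j(Y)}{rf^J(Y)}\ge c_M(1-r-\chi).$$
On $\mathcal L^c$ the left side tends to zero in probability. Hence $\limsup\mathbb E[(1-r)\mathbf 1_{\mathcal L^c}]\le3C/M^2$. Letting $M\to\infty$ and using Lemma A.3(c), we obtain $r-\mathbf 1_{\mathcal L^c}\to0$ in $L^1$.

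We now replace $\mathcal L$ by an event that depends only on $Z$. Let $r_{\max}=\max_jr^j(Z)$ and $\mathcal U=\{r_{\max}\le1/2\}$. Then $\mathcal U\subset\{r\le1/2\}$, and
$$\mathbb P(\mathcal U^c,\ r\le\tfrac12)=\mathbb E[(1-r_{\max})\mathbf 1_{\mathcal U^c}]\le2\,\mathbb E[r_{\max}(1-r_{\max})\mathbf 1_{\mathcal U^c}]\le2\,\mathbb E[r(1-r)]\to0 .$$
So $\mathcal U$, $\{r\le1/2\}$ and $\mathcal L$ agree up to events of vanishing probability. Consequently,
$$\mathbb E|\mathbb P(\mathcal U|J)-a|\to0,\qquad \mathbb E[r\mathbf 1_{\mathcal U}]\to0,\qquad \mathbb E[(1-r)\mathbf 1_{\mathcal U^c}]\to0. \tag{13}$$

**Step 4: the information of $\nu_N$ is discounted by $a$.** Since $\iota\le-\log r$, (13) and uniform integrability give $\mathbb E[\iota_+\mathbf 1_{\mathcal U^c}]\to0$. On $\mathcal U$, we use (9), then the conditional independence of $Y$ and $Z$, and then (13) with uniform integrability:
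$$\mathbb E[\iota\mathbf 1_{\mathcal U}]\le\mathbb E[\iota_0\mathbf 1_{\mathcal U}]=\mathbb E[\iota_0\,\mathbb P(\mathcal U|J)]=a\,\mathbb E\iota_0+o(1).$$
Thus $\mathbb E\iota\le a\,\mathbb E\iota_0+o(1)$.

**Step 5: the competitor attains this discount.** Given $Z$ and the draws, the pair $(\tilde b^J,\tilde Y)$ has law
$$Q=\sum_jr^j(Z)\,\delta_{\tilde b^j}\otimes\mathcal N(\tilde b^j,\epsilon^jI_k).$$
Let $Q_p$ be the law of $(B,B+\sqrt\epsilon G)$ with $B\sim p$. Then
$$\mathrm{TV}(Q,Q_p)\le\sum_jr^j(Z)\,\mathrm{TV}(k_{\epsilon^j},k_\epsilon)+\mathrm{TV}\Big(\sum_jr^j(Z)\delta_{\tilde b^j},\ p\Big).$$
The first term has vanishing expectation by (11).

The draws are independent of $Z$. A variance bound at each atom of $p$ shows that the second term has conditional expectation at most $|\operatorname{supp}p|\,(\sum_jr^j(Z)^2)^{1/2}$. By (13),
$$\mathbb E\Big[\mathbf 1_{\mathcal U}\sum_jr^j(Z)^2\Big]=\mathbb E[r\mathbf 1_{\mathcal U}]\to0 .$$
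Hence $\mathbf 1_{\mathcal U}\mathrm{TV}(Q,Q_p)\to0$ in probability.

By data processing, the conditional information between $J$ and $\tilde Y$ is at least the mutual information of $Q$. Mutual information is nonnegative and lower semicontinuous at $Q_p$, and $\mathbb P(\mathcal U)\to a$. Therefore
$$\liminf\ \mathbb E_{\tilde b}\,\mathrm I(J;\tilde Y|Z)\ge a\,\mathrm I(p).$$

**Step 6: conclusion.** Inserting Steps 4 and 5 into (12) gives
$$\mathbb EK(b^J,\epsilon^J)-a\,\mathbb E\iota_0\le\int K(b,\epsilon)\,dp(b)-a\,\mathrm I(p)+\delta+o(1).$$
Let $C_a=a\log\int e^{-V/a}$. Expanding the divergences, we find
$$\mathbb EK(b^J,\epsilon^J)-a\,\mathbb E\iota_0=a\mathcal F(\nu_N^y)-C_a-(1-a)\,\mathbb Eh(k_{\epsilon^J}),$$
$$\int K(b,\epsilon)\,dp(b)-a\,\mathrm I(p)=a\mathcal F(k_\epsilon\star p)-C_a-(1-a)\,h(k_\epsilon).$$
By (11), $\limsup\mathcal F(\nu_N^y)\le\mathcal F(k_\epsilon\star p)+\delta/a$. Taking the infimum over $p$ with Lemma B.1(b) proves part 1.

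Finally, let $\delta=0$ and $p_N=\sum_jw^j\delta_{b^j}$. These measures are tight by Step 1, and $\mathrm{TV}(\nu_N^y,k_\epsilon\star p_N)\to0$ by (11). Every subsequence thus has a further subsequence along which $\nu_N^y$ converges in total variation to an element of $\mathcal M_\epsilon$. By lower semicontinuity, part 1 and uniqueness, this element is $\nu^\star$. This proves part 2. ∎

## C Remaining Proofs

**Proof of Corollary 4.3.** The density $\pi_0$ satisfies Assumption 4.1. Let $f_l=\mathcal N(\Delta u_l,\Gamma)$, and let $\tilde\nu\propto\sum_l(\omega_lf_l)^{1/a}$. This is the mixture in the statement, and it belongs to $\mathcal M_\epsilon$ because $a\Gamma\succeq\epsilon I$. Since $\sum_l(\omega_lf_l)^{1/a}\le\pi_0^{1/a}$,
$$\mathcal F(\nu^\star)\le\mathcal F(\tilde\nu)\le\log\frac{\int(\sum_l\omega_lf_l)^{1/a}}{\sum_l\int(\omega_lf_l)^{1/a}} .$$
The ratio tends to one as $\Delta\to\infty$. Indeed, $\mathcal N(0,\Gamma)$ can be approximated in $L^{1/a}$ by compactly supported functions, whose translates eventually have disjoint supports. Pinsker's inequality and the triangle inequality conclude. ∎

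**Proof of Corollary 4.4.** Heating replaces $V$ by $aV$, up to a constant, and $\Sigma$ by $\Sigma/a$. By (2)–(3), both $t_N$ and $\epsilon_N$ are divided by $a$, while $a_N$ is unchanged. Theorem 4.2 applies with limiting variance $\epsilon/a=t$ and cold posterior $\pi_0$. ∎

**Proof of Proposition 4.5.** Put $\mathcal E(x)=\mathcal E(\lfloor x\rfloor)$ and $f=e^{-\mathcal E}$, so that $f$ is nondecreasing. Optimizing over $u$ gives $u_l\propto\omega_lf(n_l)$. Hence $(n_1,n_2)$ maximizes $S=\omega_1f(n_1)+\omega_2f(n_2)$, and $e^\eta=f(n_1)/f(n_2)$. If $f(n_1)<f(n_2)$, swapping $n_1$ and $n_2$ would increase $S$. Thus $\eta\ge0$.

Let $x\ge1/\omega_2$ and $N=\lfloor x\rfloor$. We have $f(n_2)=f(n_1\wedge n_2)\le f(x/2)$, so $S\le f(n_1)\le e^\eta f(x/2)$. On the other hand, the allocation $(\lfloor\omega_1x\rfloor,\lfloor\omega_2x\rfloor)$ uses at most $N$ components, so
$$S\ge\sum_l\omega_lf(\omega_lx)\ge\prod_lf(\omega_lx)^{\omega_l}.$$
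It follows that $\eta(\lfloor x\rfloor)\ge\mathcal E(x/2)-\sum_l\omega_l\mathcal E(\omega_lx)$. Integrating against $dx/x$ gives the lower bound $\Psi(N_0)-\Psi(N_1)$, where
$$\Psi(x)=\sum_l\omega_l\int_{x/2}^{\omega_lx}\mathcal E(s)\,\frac{ds}s .$$

A mixture of $n'\ge n$ components splits into $\lceil n'/n\rceil$ groups of at most $n$ components. Its KL divergence is the weighted average over the groups minus a mutual information, which is at most $\log\lceil n'/n\rceil$. Therefore
$$0\le\mathcal E(n)-\mathcal E(n')\le\log\lceil n'/n\rceil. \tag{14}$$
So $\mathcal E(s)=\mathcal E(x)+O_\omega(1)$ for $s\in[\omega_2x,x]$. This gives $\Psi(x)=(\log2-H(\omega))\,\mathcal E(x)+O_\omega(1)$, which proves the claim. ∎
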